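# SYSTEM IDENTIFICATION BY TRIGONOMETRIC SERIES WITH ARBITRARY FREQUENCIES FROM $O(N(\log\log N)^3)$ RANDOM OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

A memoryless system is identified from independent observations by an orthogonal series with $N$ terms. For every space of models invariant under a compact transitive group, we determine, up to a factor $O((\log\log N)^3)$, how many uniformly distributed inputs are needed to reach the error $3\sigma^2N/n$ in Gaussian noise. The answer is the exponent in the Remez inequality of the space. For the trigonometric system with any $N$ frequencies in any number of variables, this exponent is $O(N)$. If the unknown input density is at least $\alpha$ and the output has a finite second moment, then $n\ge C\alpha^{-1}N(\log\log N)^3$ observations yield a model whose mean quality index, outside an event of exponentially small probability, is within the factor $1+88N/(\alpha n)$ of that of the best series with those frequencies. Whether the iterated logarithm can be dropped remains open.

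## 1. Introduction

Greblicki [7] showed that a series of $N$ jointly bounded orthonormal functions identifies a memoryless system when $N\to\infty$, $N/n\to0$, and the input density is known and bounded from zero. His coefficient estimates use that density, and their error does not vanish even for a noiseless system belonging to the space of models. We ask how many random observations are needed to remove both limitations.

The usual answer is least squares with $n$ of order $N\log N$, see Bass and Gröchenig [2], Gröchenig, Pötscher and Rauhut [8], Cohen, Davenport and Leviatan [4]. To our knowledge this is the best published bound for an arbitrary set of frequencies. It is proved by showing that the empirical Gram matrix is close to the identity, which is false for $n=o(N\log N)$ already for consecutive frequencies. For that special case Nordio, Chiasserini and Viterbo [15] observed numerically a power law for the small eigenvalues.

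Bounds without the logarithm are known in other settings. Mourtada [11] assumes a small-ball condition, which trigonometric polynomials do not satisfy uniformly in $N$. Chen and Price [3] and Dolbeault and Cohen [5] use specially selected inputs. Forster and Warmuth [6] and Mourtada, Vaškevičius and Zhivotovskiy [12] allow any input distribution, but their error is proportional to a bound on the second moment of the output given the input.

Here we show that, for invariant spaces, the necessary number of observations is governed by a property of single functions: how much of a model's energy can lie in a set of given measure. Combined with Nazarov's inequality [13], [14], this replaces $\log N$ by $(\log\log N)^3$ for all sets of frequencies, with absolute constants.

## 2. Statement of the problem

The input belongs to a compact metric space $\mathcal X$ on which a compact group acts continuously and transitively, and $\mu$ is the invariant probability measure. Tori and spheres are examples. The input $X$ has a density $f$ with respect to $\mu$, and the output satisfies $\mathbb EY^2<\infty$. The quality index
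$$R(\Phi)=\mathbb E(Y-\Phi(X))^2$$
is minimized by $\Phi_0(x)=\mathbb E(Y\mid X=x)$. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$.

Let $V$ be an $N$-dimensional space of real continuous functions, invariant under the group. Let $\varphi=(\varphi_1,\dots,\varphi_N)^T$ be a basis of $V$, orthonormal in $L_2(\mu)$. Invariance gives $|\varphi(x)|^2=N$ for all $x$, which takes the place of joint boundedness. Put
$$M_n=\frac1n\sum_{j=1}^n\varphi(X_j)\varphi(X_j)^T,\qquad \ell(N)=(\log\log(N+15))^3 .$$

The *Remez exponent* $D(V)$ is the least $D\ge N$ such that
$$\int_A p^2\,d\mu\ \ge\ \mu(A)^D\int p^2\,d\mu\qquad\text{for all }p\in V\text{ and all measurable }A. \tag{1}$$
If there is no such number, $D(V)=\infty$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\mathcal X$, $V$ or $n$.

## 3. Identification procedures

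We begin with the least squares model in $V$. If $f=1$, $\Phi_0\in V$, and the noise is independent with variance $\sigma^2$, its mean excess over $R(\Phi_0)$ equals $\sigma^2n^{-1}\mathbb E\operatorname{tr}M_n^{-1}$. The main result controls this quantity.

**Theorem 1.** *Let $f=1$. For every $q\ge1$ there is a constant $C_q\ge1$, depending only on $q$, such that $n\ge C_qD(V)\ell(N)$ implies*
$$\mathbb E\,\#\{\text{eigenvalues of }M_n\text{ not exceeding }t\}\le Nt^q,\qquad 0<t\le\tfrac12 . \tag{2}$$
*In particular, for $n\ge C_3D(V)\ell(N)$,*
$$\mathbb E\operatorname{tr}M_n^{-1}\le3N,\qquad \mathbb E\operatorname{tr}M_n^{-2}\le5N. \tag{3}$$

**Proof.** Inequalities (3) follow by integrating (2) against $t^{-2}$ and $2t^{-3}$, with the count bounded by $N$ for $t>1/2$. We prove (2) by induction on the size of the eigenvalues. If few eigenvalues lie below $e^{-L}$, then a moderate number of further observations leaves far fewer below $e^{-3L}$.

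Fix an integer $D\ge D(V)$, to be specified later, and put
$$m=D\mu,\qquad v=\varphi/\sqrt D,\qquad G_n=\sum_{j\le n}v(X_j)v(X_j)^T=\frac nD M_n .$$
For $g\in\mathbb R^N$ write $g(y)=g^Tv(y)$, and for a matrix $Q$ write $Q(y)=v(y)^TQv(y)$. Then $|v|\le1$ and $\int g^2dm=|g|^2$. By (1),
$$\int_{E^c}g^2\,dm\ge e^{-2m(E)}|g|^2\qquad\text{if }m(E)\le D/2. \tag{4}$$
Define
$$Q_{n,\lambda}=\lambda(G_n+\lambda I)^{-1},\qquad \nu(n,t)=N^{-1}\,\mathbb E\,\#\{\text{eigenvalues of }G_n\text{ not exceeding }t\}.$$
Both are nonincreasing in $n$ and nondecreasing in the second argument. Throughout, $x$ is a fixed point and $L\ge L_0$, where $L_0$ is a sufficiently large constant depending only on $q$.

The kernel $\kappa(y,z)=v(y)^Tv(z)$ defines the orthogonal projection $\Pi$ of $L_2(m)$ onto $V$. Let $(\mathcal Mu)(y)=\int\kappa(y,z)^2u(z)\,dm(z)$, so that $\mathcal M1\le1$. Closeness to a set $B$ will be measured by
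$$\omega_B=\sum_{i\ge0}2^{-i-1}\mathcal M^i1_B .$$
Clearly $0\le\omega_B\le1$, $\omega_B\ge1/2$ on $B$, and $\mathcal M\omega_B\le2\omega_B$.

The first lemma localizes (4): a set $B$ of arbitrary measure does no harm at points far from it. The use of off-diagonal decay is in the spirit of Jaffard [9].

**Lemma 1.** *There is an absolute constant $C_*$ with the following property. Let $s=L/\log L\le D/2$ and $\omega_B(x)\le e^{-C_*L}$. Then for every measurable $E$ and every $g$,*
$$m(E)\le s,\quad |g|\le1,\quad \int_{(B\cup E)^c}g^2\,dm\le e^{-5L/8}\qquad\Longrightarrow\qquad g(x)^2\le e^{-L/2}. \tag{5}$$

*Proof.* Put $\varepsilon=e^{-5L/16}$ and $T=\lceil C'L\rceil$, where the absolute constant $C'\ge1$ is chosen below. Divide $\mathcal X$ into the layers
$$Z_i=\{e^{-8(i+1)}<\omega_B\le e^{-8i}\}\quad(0\le i<2T),\qquad Z_{2T}=\{\omega_B\le e^{-16T}\}.$$
Then $B\subset Z_0$, and $x\in Z_{2T}$ if $C_*=32C'$. For $y\in Z_j$ and $j>i$,
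$$\int_{Z_0\cup\dots\cup Z_i}\kappa(y,z)^2dm(z)\le e^{8(i+1)}\mathcal M\omega_B(y)\le Ce^{-8(j-i)}. \tag{6}$$

Let $E_i=E\cap Z_i$ and $m_i=m(E_i)$ for $i\ge1$. Let $E_0=Z_0$, with the convention $m_0=0$. Outside $\bigcup E_i$ the $L_2(m)$ norm of $g$ is at most $\varepsilon$.

For $i\ge1$ and $j\ge0$, the Hilbert–Schmidt norm of $1_{E_i}\Pi1_{E_j}$ is at most $m_i^{1/2}$. By (6) it is also at most $Cm_{\max(i,j)}^{1/2}e^{-4|i-j|}$. The geometric mean of these bounds gives
$$\|1_{E_i}\Pi1_{E_j}\|\le Cm_i^{1/4}(1+m_i)^{1/4}(1+m_j)^{1/4}e^{-2|i-j|}. \tag{7}$$
Put
$$b_j=(1+m_j)^{1/4}\|g1_{E_j}\|,\qquad U_i=\max\Big\{\varepsilon,\ \max_je^{-|i-j|}b_j\Big\}\quad(0\le i\le2T),\qquad U_{2T+1}=\varepsilon .$$

We need two properties of $U$. First, $g=\Pi g$ and (7) give $b_i\le Cm_i^{1/4}(1+m_i)^{1/2}U_i$ for $i\ge1$. Hence there is an absolute $c_0>0$ such that $m_i<c_0$ implies $b_i<U_i$. Call such an index $i\ge1$ *light*. If $i$ is light and $U_i>\varepsilon$, the maximum defining $U_i$ is attained at some $j\ne i$. Therefore
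$$\max(U_{i-1},U_{i+1})\ge eU_i. \tag{8}$$

Second, let $J=\{i+1,\dots,i'-1\}$ with $0\le i<i'\le2T+1$. Put $E_J=\bigcup_{j\in J}E_j$ and $m_J=m(E_J)\le s$. By (4), $\|1_{E_J}\Pi1_{E_J}\|\le1-e^{-2m_J}$. Restrict $g=\Pi g$ to $E_J$ and use (7) for the indices outside $J$. This gives
$$\|g1_{E_J}\|\le Ce^{2m_J}(1+m_J)^{1/2}\max(U_i,U_{i'}),$$
and consequently
$$\max\Big\{\|g1_{E_J}\|,\ \max_{j\in J}U_j\Big\}\le Ce^{3m_J}\max(U_i,U_{i'}). \tag{9}$$

We claim that $U_i=\varepsilon$ for some $i\le T$. Suppose not, and consider $u_i=-\log U_i$ for $0\le i\le T$. These numbers lie in an interval of length $L$. By (8), each light index in $\{1,\dots,T-1\}$ is the upper end of a step of size at least 1. Thus the total variation of $u$ is at least $T-1-s/c_0$.

To bound the variation from above, call a maximal run of indices with $u_i<t$ a *valley of level $t$* if it contains neither $0$ nor $T$. Its *bottom* is its leftmost point of minimum. By (8), a bottom is not light. Counting the crossings of each level shows that the variation is at most
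$$2L+2\int\#\{\text{valleys of level }t\}\,dt=2L+2\int_0^L\#\{i:\ i\text{ is the bottom of a valley of level }u_i+\delta\}\,d\delta .$$

For fixed $\delta$, the valleys counted on the right are disjoint. Indeed, suppose that those with bottoms $i,j$ meet, and $u_i\le u_j$. The first is then contained in the second, which forces $u_i=u_j$. So the valleys coincide and $i=j$.

Each such valley $J$ satisfies $e^\delta\le Ce^{3m_J}$ by (9), and also $m_J\ge c_0$. Hence $m_J\ge c(1+\delta)$, and there are at most $Cs/(1+\delta)$ of them. The variation is therefore at most $2L+Cs\log(1+L)\le CL$. This is a contradiction for $C'$ large, and the claim follows.

Take $i\le T$ with $U_i=\varepsilon$. Apply (9) with $i'=2T+1$, and (6) with $y=x$. We obtain
$$|g(x)|=\Big|\int\kappa(x,z)g(z)\,dm(z)\Big|\le Ce^{-4T}+Ce^{3s}\varepsilon+\varepsilon\le e^{-L/4},$$
since $s=o(L)$ and $5/16>1/4$. ∎

For a matrix $G^0\succeq0$, let $P$ be its spectral projection for the interval $[0,e^{-L}]$, and put
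$$B=\{y:\ P(y)>e^{-L}\}. \tag{10}$$
Call $G^0$ *$(L,s)$-safe* if (5) holds for this $B$. In Lemmas 2 and 3 we assume $1\le s\le L$ and write $\lambda=e^{-2L}$, $\eta=e^{-L/2}$.

**Lemma 2.** *Let $G\succeq0$ and $G+F\succeq G^0$, where $G^0$ is $(L,s)$-safe and $F$ is a sum of at most $r$ matrices of the form $v(y)v(y)^T$. Let $G^{(h)}$ be $G$ plus the contributions $vv^T$ of $h$ independent inputs with law $\mu$, and let $Q=\lambda(G^{(h)}+\lambda I)^{-1}$. Then*
$$\mathbb P\{Q(x)>\eta\}\le\exp\big(3r+1-hs/(16D)\big).$$

*Proof.* As $h$ increases, follow the quantity
$$\Psi=L^{-1}\big[\log\det(G^{(h)}+F+\lambda I)-\log\det(G^{(h)}+\lambda I)+\log Q(x)\big].$$
Initially $\Psi\le rL^{-1}\log(1+1/\lambda)\le3r$. Whenever $Q(x)>\eta$, we have $\Psi\ge-1/2$.

Put $Q'=\lambda(G^{(h)}+F+\lambda I)^{-1}\preceq Q$ and $g=Qv(x)/\sqrt{Q(x)}$. Then $|g|\le1$, $g(x)^2=Q(x)$ and $g(y)^2\le Q(y)$. By the rank-one update formulas, a new input $y$ decreases $\Psi$ by
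$$\delta(y)=\frac1L\log\frac{\lambda+Q(y)}{\lambda+Q'(y)}-\frac1L\log\Big(1-\frac{g(y)^2}{\lambda+Q(y)}\Big).$$
Both contributions are nonnegative. Since $Q'\preceq P+e^{-L}I$, we have $Q'(y)\le2e^{-L}$ outside $B$.

Suppose that $Q(x)>\eta$, and let $E=\{y\notin B:\ Q(y)>e^{-3L/4}\}$. On $E$ the first contribution is at least $1/4-(\log3)/L\ge1/8$. If $m(E)>s$, it follows that $\int\min(\delta,1)\,dm\ge s/8$.

If $m(E)\le s$, then (5) shows that $\int_{(B\cup E)^c}g^2dm>e^{-5L/8}$. On $(B\cup E)^c$ we have $\lambda+Q(y)\le2e^{-3L/4}$. The second contribution therefore gives $\int\min(\delta,1)\,dm\ge e^{L/8}/(2L)\ge s$.

In both cases $\int e^{-\delta}d\mu\le e^{-s/(16D)}$. Since $Q(x)$ never increases, the event $Q(x)>\eta$ at time $h$ implies the same event at all earlier times. Hence
$$\mathbb E\big[e^{\Psi}1_{\{Q(x)>\eta\}}\big]\le e^{3r-hs/(16D)},$$
and the lemma follows. ∎

Because Lemma 2 tolerates $r$ missing inputs, safety is needed only with constant probability. We show this by a one-sided form of Marton's coupling [10].

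**Lemma 3.** *Let $G_n$ be $(L,s)$-safe on an event of probability at least $7/8$. Let $0<\theta\le1/2$ and $H\ge1$. Put $n_*=\lceil n/(1-\theta)\rceil$ and $h=\lceil224DH/(\theta s)\rceil$. Then*
$$\mathbb P\{Q_{n_*+h,\lambda}(x)>\eta\}\le2e^{-H}.$$

*Proof.* Let $\Theta$ be the conditional probability of this event given the first $n_*$ inputs. It suffices to prove $\mathbb P\{\Theta>e^{-H}\}\le e^{-H}$.

Suppose otherwise, and let $\mathbb P^*$ be the law of these inputs conditioned on $\Theta>e^{-H}$. Let $w_j$ be the density with respect to $\mu$ of the $j$th input given its predecessors, under $\mathbb P^*$. The chain rule for relative entropy gives
$$\sum_j\mathbb E^*\int(w_j\log w_j-w_j+1)\,d\mu\le H.$$

Generate a sample with law $\mathbb P^*$ as follows. At step $j$, independently of the past, draw $X_j'$ from $\mu$ and *retain* it with probability $1-\theta$. A retained point is *accepted* as $X_j$ with probability $\min\{1,w_j(X_j')/(1-\theta)\}$. If no point is accepted, draw $X_j$ from the density proportional to $(w_j-1+\theta)_+$. The conditional density of $X_j$ is then $w_j$.

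For $0\le w\le1$,
$$(1-\theta-w)_+\le\frac{(1-w)^2}{4\theta}\le\frac{w\log w-w+1}{2\theta}.$$
So the number $r$ of points retained but not accepted has mean at most $H/(2\theta)$. It exceeds $4H/\theta$ with probability at most $1/8$.

The number of retained points is binomial with mean at least $n$, so it is at least $n$ with probability at least $1/2$. Given this, the first $n$ retained points are independent with law $\mu$. Their matrix $G^0$ is thus safe except with probability $1/8$.

With positive probability, therefore, $r\le4H/\theta$ and $G_{n_*}+F\succeq G^0$ with $G^0$ safe, where $F$ is formed from the $r$ unaccepted points. For such a sample Lemma 2 gives $\Theta\le e^{-H}$. This contradicts the definition of $\mathbb P^*$. ∎

The last lemma passes from pointwise bounds back to eigenvalues.

**Lemma 4.** *For any $0<t\le\lambda\le\eta$,*
$$\nu(n+D,t/4)\le4\,\mathbb P\{Q_{n,\lambda}(x)>\eta\}+13\eta\,\nu(n,t).$$

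*Proof.* Let $\tau=t/4$, let $P$ be the spectral projection of $G_n$ for $[0,t]$, and let $A=\{y:Q_{n,\lambda}(y)>\eta\}$. By invariance, $\mathbb E\mu(A)=\mathbb P\{Q_{n,\lambda}(x)>\eta\}$.

For $n\le l<n+D$ put
$$Q_l'=\tau(G_l+tP+\tau I)^{-1}\preceq I/5,\qquad \Delta_l=Q_{l,\tau}-Q_l' .$$
Then $0\preceq\Delta_l\preceq I$. Every eigenvector of $G_l$ with eigenvalue at most $\tau$ contributes at least $1/2-1/5$ to $\operatorname{tr}\Delta_l$. Hence $\mathbb E\operatorname{tr}\Delta_l\ge N\nu(n+D,\tau)/4$.

The quantity $\log\det(G_l+tP+\tau I)-\log\det(G_l+\tau I)$ is nonnegative, and at $l=n$ it is at most $\operatorname{rank}(P)\log5$. A new input $y$ decreases it by
$$\log\frac{\tau+Q_{l,\tau}(y)}{\tau+Q_l'(y)}\ge\frac{\Delta_l(y)}{\tau+Q_{l,\tau}(y)}\ge\frac{\Delta_l(y)}{2\eta}1_{A^c}(y).$$
The $\mu$-mean of the last expression is at least $(\operatorname{tr}\Delta_l-N\mu(A))/(2\eta D)$. Summing over the $D$ steps gives
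$$\nu(n+D,\tau)/4-\mathbb E\mu(A)\le2\eta\,\nu(n,t)\log5. \qquad∎$$

*Completion of the proof of Theorem 1.* Fix an integer $a\ge\max(6q,C_*+2)$. In the rest of this proof constants may depend on $q$.

Apply Lemma 3 with $H=4aL$. Then apply Lemma 4 successively $8a$ times, starting from $t=\lambda$ and $\nu\le1$. At the level $4^{-8a}e^{-2L}\ge e^{-3L}$ this gives
$$\nu\le16e^{-4aL}+(13\eta)^{8a}\le e^{-3aL}.$$
Thus, if $G_n$ is $(L,s)$-safe with probability at least $7/8$, then
$$\nu(n',e^{-3L})\le e^{-3aL}\qquad\text{for }\ n'\ge\frac n{1-\theta}+\frac{CDL}{\theta s}. \tag{11}$$

To start the induction we use the Golden–Thompson bound of [1], namely $\mathbb E\operatorname{tr}e^{-G_n}\le N\|\mathbb Ee^{-vv^T}\|^n$. Since $e^{-vv^T}\preceq I-(1-e^{-1})vv^T$, it gives
$$\nu(n,\rho/2)\le e^{-\rho/8},\qquad \rho=n/D. \tag{12}$$

Put $L_j=3^jL_0$, and let $j_*$ be the first index with $L_{j_*}\ge\log8N$. Choose $D=\lceil\max\{D(V),2L_0,14N\}\rceil$. Then $2L_{j_*}\le D\le CD(V)$. We treat three ranges of $L$.

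*(a) Levels up to $L_{j_*}$.* We construct $n_j\le CD(j+1)^3$ such that
$$\nu(n_j,e^{-L_j})\le e^{-aL_j},\qquad 0\le j\le j_* .$$
For $j=0$ this follows from (12).

Suppose that it holds for some $j<j_*$. Write $L=L_j$, and define $P$ and $B$ from $G_{n_j}$ as in (10). By invariance, $\mathbb EP(y)$ does not depend on $y$. It therefore equals $D^{-1}\mathbb E\operatorname{rank}P\le e^{-aL}$. Hence $\mathbb P\{y\in B\}\le e^{-(a-1)L}$ for every $y$, and $\mathbb E\omega_B(x)\le e^{-(a-1)L}$.

By Markov's inequality and Lemma 1, $G_{n_j}$ is $(L,L/\log L)$-safe with probability at least $1-e^{-L}$. Now (11) with $\theta=1/(j+2)$ supplies $n_{j+1}$ with
$$\frac{n_{j+1}}{j+2}\le\frac{n_j}{j+1}+CD(j+1).$$
Summation gives the stated bound on $n_j$.

*(b) Levels $L_{j_*}\le L\le16D$.* With probability at least $1-Ne^{-aL_{j_*}}\ge7/8$, the matrix $G_{n_{j_*}}$ has no eigenvalue in $[0,e^{-L}]$. In that case $B$ is empty, and (4) shows that the matrix is $(L,s)$-safe with $s=L/32$. By (11) with $\theta=1/2$,
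$$\nu(2n_{j_*}+\lceil CD\rceil,e^{-3L})\le e^{-3aL}.$$

*(c) Levels $L\ge16D$.* Put $t=e^{-L}$ and $n=16aD$. As long as $G_l$ has an eigenvalue not exceeding $t$, choose a corresponding unit eigenvector $g$. By (1), the set $A=\{g^2\le e^{-L/2}\}$ satisfies
$$\mu(A)^D\le De^{-L/2}\le e^{-L/4}.$$

An input $y\notin A$ multiplies $\det(G_l+tI)$ by at least $g(y)^2/(2t)\ge e^{L/4}$. Over all $n$ steps the determinant grows by a factor of at most $(1+n/t)^N\le e^{2LN}$. So this can happen at most $8N\le n/2$ times. If $G_n$ still has an eigenvalue not exceeding $t$, then at least $n/2$ inputs fell into the current set $A$. Hence
$$\nu(n,e^{-L})\le2^ne^{-Ln/(8D)}\le e^{-aL}.$$

Since $(j_*+1)^3\le C\ell(N)$, parts (a)–(c) and monotonicity yield
$$\nu(n,t)\le t^{a/3}\qquad\text{for all }t\le e^{-L_0}\text{ and }n\ge CD\ell(N).$$
The left side of (2) is $N\nu(n,\rho t)$. We take $C_q$ so large that $\rho\ge e^{L_0}$ and $e^{-\rho/8}\le\rho^{-2q}$. If $t\le\rho^{-2}$, then $\rho t\le\sqrt t\le e^{-L_0}$, so $\nu(n,\rho t)\le t^{a/6}\le t^q$. If $\rho^{-2}<t\le1/2$, then (12) gives $\nu(n,\rho t)\le t^q$. This proves Theorem 1. ∎

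The Remez exponent is also necessary. The proof uses the unbiased coefficient estimates of [7].

**Theorem 2.** *If $f=1$ and $\mathbb E\operatorname{tr}M_n^{-1}\le3N$, then $n\ge D(V)/9$.*

**Proof.** Necessarily $n\ge N$. Put $S_n=nM_n$. By invariance,
$$\mathbb E\,\varphi(y)^TS_n^{-1}\varphi(y)\le3N/n\le3\qquad\text{for every }y.$$
Let $p=u^T\varphi$ with $|u|=1$, and estimate $u$ from $n$ further inputs by
$$\hat u=n^{-1}\sum_{j=n+1}^{2n}p(X_j)\varphi(X_j).$$
Then $\hat u^TS_{2n}^{-1}\hat u\le n^{-2}\sum_{j>n}p(X_j)^2$, which has mean $1/n$. Since $\hat u$ is unbiased and independent of $S_n$, we also have $\mathbb E(u-\hat u)^TS_n^{-1}(u-\hat u)\le3/n$. Therefore
$$\mathbb E\frac1{u^TS_{2n}u}\le\mathbb E\,u^TS_{2n}^{-1}u\le\frac8n .$$

Restrict the first expectation to the event that all $2n$ inputs lie in a set $A$. Jensen's inequality, applied conditionally on this event, gives
$$\int_Ap^2d\mu\ge\mu(A)^{2n+1}/16.$$

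Put $\delta=1-\mu(A)$. If $\delta\ge1/(2N)$, then $\mu(A)^{6N}\le1/16$, and (1) holds with exponent $2n+1+6N\le9n$. If $\delta<1/(2N)$, then $p^2\le N$ gives $\int_Ap^2d\mu\ge1-N\delta\ge\mu(A)^{2N}$. ∎

Now let $f=1$ and $Y=p(X)+Z$, where $p\in V$ and $Z$ is independent centered Gaussian noise of variance $\sigma^2>0$. The minimax mean of $R(\hat\Phi)-R(p)$ over $p\in V$ equals $\sigma^2n^{-1}\mathbb E\operatorname{tr}M_n^{-1}$, and it is infinite if $M_n$ is singular with positive probability [11]. Models outside $V$ do not help, since they can be projected onto $V$. Theorems 1 and 2 thus apply to all procedures.

**Corollary 1.** *Let $n(V)$ be the least $n$ for which this minimax error is at most $3\sigma^2N/n$. Then*
$$D(V)/9\le n(V)\le C\,D(V)\,\ell(N)$$
*with an absolute constant $C$.*

We next allow an arbitrary system and an unknown input density. Let $n$ be even, and divide the observations into two halves. For $i=1,2$ let $\Phi_i$ be the least squares model in $V$ computed from the $i$th half, and put
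$$K_i(x)=\varphi(x)^T\Big(\sum_{j\in\text{half }i}\varphi(X_j)\varphi(X_j)^T\Big)^{-1}\varphi(x),\qquad W_i=(1+K_i)^2 .$$
Our model is
$$\hat\Phi_n=w\Phi_1+(1-w)\Phi_2,\qquad w=\min(1,W_2/W_1). \tag{13}$$
If either matrix is singular, we put $\hat\Phi_n=0$. The second half thus takes over at points where the first is unreliable. The model is linear in the outputs and uses no knowledge of $f$, of the noise or of the size of $\Phi_0$.

**Theorem 3.** *Let $\mathbb EY^2<\infty$, $f\ge\alpha>0$ and $\alpha n\ge4C_3D(V)\ell(N)$. There is an event $\Omega$, on a possibly enlarged probability space, such that $\mathbb P(\Omega)\ge1-2e^{-\alpha n/16}$ and*
$$\mathbb E\big[R(\hat\Phi_n)1_\Omega\big]\le\Big(1+\frac{88N}{\alpha n}\Big)\min_{p\in V}R(p). \tag{14}$$
*If $\alpha=1$, then $\Omega$ is the whole space.*

**Proof.** Mark the $j$th observation with probability $\alpha/f(X_j)$, independently for each $j$. The marks are independent with mean $\alpha$. Given the marks, the marked inputs are independent with law $\mu$.

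Let $\Omega_i$ be the event that half $i$ has at least $\alpha n/4$ marks, and let $\Omega=\Omega_1\cap\Omega_2$. Chernoff's inequality gives the bound on $\mathbb P(\Omega)$.

Discarding the unmarked inputs can only increase $K_i$. Given $l\ge\alpha n/4$ marks, invariance and (3) yield, for every $x$,
$$\mathbb EK_i(x)\le\frac{3N}l,\qquad \mathbb EK_i(x)^2\le\frac{5N^2}{l^2}.$$
For the second bound we used $(\varphi^TS^{-1}\varphi)^2\le N\varphi^TS^{-2}\varphi$. Since $l\ge N$, it follows that
$$\mathbb E\big[(W_i(x)-1)1_{\Omega_i}\big]\le44N/(\alpha n). \tag{15}$$

Let $(X,Y)$ be a new observation. Let $e_i$ be its residual in the least squares fit to half $i$ together with $(X,Y)$. We use the leave-one-out argument, as in [6], [12]. By exchangeability, $\mathbb Ee_i^2$ is the expected average squared residual of that fit, so
$$\mathbb Ee_i^2\le\min_{p\in V}R(p).$$
The rank-one update formula gives $Y-\Phi_i(X)=(1+K_i(X))e_i$.

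By the definition of $w$, we have $wW_1\le W_2$ and $(1-w)W_2\le W_1-1$. Convexity then gives
$$(Y-\hat\Phi_n(X))^2\le W_2(X)\,e_1^2+(W_1(X)-1)\,e_2^2 .$$
Given $(X,Y)$, the two factors in each product come from different halves and are independent. Multiply the first product by $1_{\Omega_2}$ and the second by $1_{\Omega_1}$, and apply (15). This proves (14). ∎

Since $R(\hat\Phi_n)\ge R(\Phi_0)$, Theorem 3 implies asymptotic optimality.

**Corollary 2.** *Let $\mathbb EY^2<\infty$ and $f\ge\alpha>0$. Let $V_n$ be invariant spaces with $\min_{V_n}R\to R(\Phi_0)$ and $D(V_n)\ell(\dim V_n)/n\to0$. Then $R(\hat\Phi_n)\to R(\Phi_0)$ in probability, and in the mean if $f=1$.*

## 4. Examples

Let $\mathcal X$ be the torus $[-\pi,\pi)^k$. Let $\Gamma=-\Gamma$ be any set of $N$ points of $\mathbb Z^k$, and let $V_\Gamma$ be the space of real trigonometric polynomials with frequencies in $\Gamma$. Then
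$$D(V_\Gamma)\le CN \tag{16}$$
with an absolute constant. This is essentially Nazarov's theorem [13], [14]. For completeness we derive it from the basic Turán–Nazarov inequality [13]: every complex trigonometric polynomial in one variable with $N$ terms satisfies
$$\sup|p|\le(C/\mu(A))^{N-1}\sup_A|p| .$$

Let $k=1$. Apply this inequality to the part of $A$ on which $|p|^2$ is at most twice its mean over $A$. This gives (1) with $D=CN$ whenever $\mu(A)\le2/3$. For larger $A$ it suffices to prove
$$\int|p|^2d\mu\le e^{CN\delta}\int_{E^c}|p|^2d\mu,\qquad \delta=\mu(E)\le2/3. \tag{17}$$
Fix $C$ so that (17) holds for $N=1$ and for $\delta\ge1/3$. For $\delta<1/3$ we use induction on $N$.

Shifting the frequencies and dividing them by a common divisor does not change the distribution of $|p|$. We may therefore write $p=p_1+p_2$, with $N_1\ge1$ even and $N_2\ge1$ odd frequencies. Let $E_+=E\cup(E+\pi)$ and $E_-=E\cap(E+\pi)$, so that $\mu(E_+)+\mu(E_-)=2\delta$. Define $r_i>0$ and $t_i\ge0$ by
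$$\int_{E_\pm^c}|p_i|^2d\mu=r_ie^{\mp t_i}.$$
The induction hypothesis, applied to $E_+$ and $E_-$, gives $\int|p_i|^2d\mu\le e^{CN_i\delta}r_i$ and $t_i\le CN_i\delta$.

The functions $p_1,p_2$ are orthogonal on $E_+^c$. On $E_+\setminus E$ their squared norms are $r_i\sinh t_i$. Hence
$$\int_{E^c}|p|^2d\mu\ge r_1\cosh t_1+r_2\cosh t_2-2\sqrt{r_1r_2\sinh t_1\sinh t_2}\ \ge\ r_1e^{-t_2}+r_2e^{-t_1}.$$
The last step follows from the identity
$$(\cosh t_1-e^{-t_2})(\cosh t_2-e^{-t_1})-\sinh t_1\sinh t_2=(1-e^{-t_1-t_2})(\cosh(t_1-t_2)-1)\ge0 .$$
The bounds on $r_i$ and $t_i$ now give (17).

For $k>1$, consider $p(t,bt,\dots,b^{k-1}t)$ with an integer $b\to\infty$. These polynomials have at most $N$ terms and are uniformly bounded. Each of their moments eventually equals that of $p$, so their distributions converge to that of $p$. Inequality (1) is a statement about the increasing rearrangement of $p^2$, and therefore passes to the limit. This proves (16).

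Thus, for **every** $k$ and **every** symmetric set of $N$ frequencies, the model (13) satisfies (14) as soon as $\mathbb EY^2<\infty$, $f\ge\alpha$ and
$$n\ge C\alpha^{-1}N(\log\log(N+15))^3 .$$
The same constant serves for cubes, hyperbolic crosses, unions of any number of bands, and sets without any structure. If the sets $\Gamma_n$ increase to $\mathbb Z^k$ and $|\Gamma_n|\,\ell(|\Gamma_n|)/n\to0$, Corollary 2 applies.

Joint boundedness alone does not give such a result. On the dyadic group, the first $N=2^r$ Walsh functions have modulus 1 and span the indicators of $N$ cells. Here $D(V)=\infty$ for $N\ge2$. If $n\le\frac12N\log N$, then with probability tending to 1 some cell contains no input, and the system cannot be identified there even without noise.

## 5. Final remarks

Theorem 1 does not require the empirical Gram matrix to be well conditioned. It allows small eigenvalues and shows that they are too rare to affect the mean error. This is what makes it possible to go below $N\log N$.

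Three questions are left open. First, we do not know whether $\ell(N)$ can be replaced by a constant. One factor $\log\log N$ comes from the number of induction steps, one from Lemma 1, and one from the thinning in Lemma 3. Second, invariance is used to turn averages over $x$ into bounds at each $x$, and we have no corresponding theorem for general jointly bounded systems satisfying (1). Third, for systems outside $V$ we have proved (14) only for the model (13), and not for a single least squares fit.
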